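# Private Routine Bandits: Minimizing Regret When No Visit May Be Revealed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit, a learner plays $H$ periods of $T$ steps, each against one of finitely many unknown Gaussian bandits, without being told which. The model is motivated by privacy. Yet its optimal regret $c^\star_\nu\log T$ is reached by letting a single visit change how all later visitors of the same kind are served. We determine what remains of the benefit of recurrence when each period is protected by differential privacy. Under $\varepsilon$-privacy, a bandit already met $m$ times costs its Lai–Robbins constant times $(\log T-\varepsilon m)_+$, to first order. The total cost is therefore $c^\star_\nu\log^2T/(2\varepsilon)$. Under $(\varepsilon,T^{-\kappa})$-privacy this total is multiplied by $\kappa(2-\kappa)$, and under $\rho$-concentrated privacy it becomes $\frac23c^\star_\nu\log^{3/2}T/\sqrt\rho$. We prove these lower bounds and attain them, constants included, up to a bounded cost per period. The main tool is a private counter whose evidence asymptotically meets the group privacy bound along the whole stream. Under local privacy, we determine the optimal cost up to a factor $(e^\varepsilon+1)^2$.

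**Keywords:** Multi-armed bandits · Transfer learning · Differential privacy

## 1 Introduction

A learner facing a stochastic multi-armed bandit must pull the sub-optimal arms often enough to make sure that they are sub-optimal. Over $T$ steps on a bandit $b$, this costs $c_b\log T$, where $c_b$ is the constant of Lai and Robbins [16]. A recommender system that starts afresh with each visitor pays this price at every visit. Saber, Saci, Maillard and Durand [22] showed that this can be avoided even when visitors are anonymous. In their *routine bandit* model, visitors come from an unknown finite set of profiles, and the price is asymptotically paid once per profile.

The reason given in [22] for anonymity is privacy. However, withholding a visitor's identity does not protect the visit. A strategy that pays once per profile explores during the first visit and hardly at all during the second. Anyone can thus imitate a profile, count the exploratory recommendations, and learn whether somebody with that profile came before. This raises the question studied here: *how fast can a learner benefit from routine, if what it shows to others must reveal almost nothing about any one visit?*

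**Outline and contributions.** Sec. 2 defines private routine bandits and gives lower bounds. Sec. 3 introduces the `PUCB-RB` strategy, whose analysis is outlined in Sec. 4. Sec. 5 treats visitors who do not trust the learner either. Complete proofs are in the appendices. The contributions are 1) the exact first-order cost of each visit, and of the whole routine, under pure, approximate and concentrated differential privacy, 2) a single counter that attains the lower bounds for all three notions, and 3) bounds under local privacy, where the cost also depends on how often each profile occurs.

## 2 The Private Routine Bandit Setting

Let $\mathcal A$ be a set of $K\ge2$ arms. A configuration $\nu$ consists of a finite set $\mathcal B$ of bandits with means $(\mu_{a,b})_{a\in\mathcal A,b\in\mathcal B}$. During period $h$, the learner faces a bandit $b^h\in\mathcal B$ for $T$ steps. The data of this period form a table $X^h=(X^h_{a,n})_{a\in\mathcal A,n\le T}$, and the $n$-th pull of arm $a$ returns $X^h_{a,n}$. All entries are independent, and $X^h_{a,n}$ has mean $\mu_{a,b^h}$.

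Let $\mu^\star_b=\max_a\mu_{a,b}$ and $\Delta_{a,b}=\mu^\star_b-\mu_{a,b}$. Let $N^h_a(T)$ be the number of pulls of $a$ in period $h$. The regret of period $h$ and the cumulative regret are
$$r_h=\sum_a\Delta_{a,b^h}\,\mathbb E[N_a^h(T)],\qquad R(\nu,H,T)=\sum_{h=1}^Hr_h .$$
We write $m_h=\#\{k<h:b^k=b^h\}$ for the number of earlier visits of the current bandit.

We use joint differential privacy [9,15], with one whole period as the protected unit.

**Definition 1 (Private strategy).** For fixed tables $X=(X^1,\dots,X^H)$, let $\mathcal M_{-k}(X)$ be the law of the actions taken in all periods other than $k$. A strategy is *$(\varepsilon,\delta)$-private* if, for all $H$ and $k$, all $X,X'$ that differ only in table $k$, and all events $E$,
$$\mathcal M_{-k}(X)(E)\le e^\varepsilon\mathcal M_{-k}(X')(E)+\delta .$$
It is *$\rho$-concentrated private* [5] if instead $\mathrm{Div}_\alpha(\mathcal M_{-k}(X)\,\|\,\mathcal M_{-k}(X'))\le\rho\alpha$ for all $\alpha>1$, where $\mathrm{Div}_\alpha$ is the Rényi divergence.

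Restarting at every period is perfectly private, and has regret of order $H\log T$.

**Related works.** The closest work is [22], which imposes no privacy constraint. Non-private transfer is also studied for finite sets of models [12], for source samples at a known distance from the target [20], and for recurring regimes with unknown change points [11].

Most work on private bandits protects a single round [3,4,21,23], and the regret on a fixed instance then remains logarithmic. Its exact constant for Bernoulli rewards is found in [4] by a double change of environment. Our lower bound also passes through an intermediate environment. Whole episodes are protected in [24], for a single unknown environment. To our knowledge, the cost of privacy for recurring unlabelled bandits has not been determined before.

Our strategy borrows the public billboard from [13] and rounds of a leader against challengers from [6]. Our counter starts from a variant of the private partition of a stream [10]. We reweight it in the spirit of the exponential and inverse sensitivity mechanisms [2,19]. Its outputs are essentially logarithms of e-values, whose private versions are studied in [14]. For a single release, a rule that saturates the privacy constraints appears in [7]. Here the releases are continual, the arrival times are arbitrary, and changing one period affects two adaptively chosen counters.

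**Assumptions and working conditions.** The learner knows $T$, but not $H$, $\nu$, $|\mathcal B|$ or the sequence $(b^h)$. As in [22], $\nu$ belongs to the class $\mathcal D$ defined by the next two assumptions.

**Assumption 1 (Separation).** Distinct bandits differ on every arm. We let $\gamma_\nu>0$ be the minimum of $1$ and of all $|\mu_{a,b}-\mu_{a,b'}|$ with $b\ne b'$. This number is unknown to the learner.

**Assumption 2 (Gaussian arms, unique optimum).** Rewards are Gaussian with variance $1$, and each $b$ has a single optimal arm $a^\star_b$.

The Lai–Robbins constant of $b$ is then $c_b=\sum_{a\ne a_b^\star}2/\Delta_{a,b}$, and we set $c^\star_\nu=\sum_bc_b$.

Private transfer takes many visits, so we let the number of periods grow. We fix any sequence $H_T\le(\log T)^{O(1)}$.

**Definition 2 (Consistent strategy).** A strategy is *consistent* if, for every $\nu\in\mathcal D$, the maximum of $R(\nu,H_T,T)$ over all sequences of bandits is at most $T^{o(1)}$.

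We consider three regimes, with $\varepsilon,\rho>0$ and $\kappa\in(0,1]$ fixed. Each has a time scale $\sigma_T$, counted in visits, a learning curve $\varphi$, and a total cost $G(T)=\sigma_T\log T\int_0^\infty\varphi$. By convention, $\kappa=1$ in the first and third rows.

| Privacy | $\sigma_T$ | $\varphi(u)$ | $G(T)$ |
|---|---|---|---|
| $(\varepsilon,0)$ | $\log T/\varepsilon$ | $(1-u)_+$ | $\dfrac{\log^2T}{2\varepsilon}$ |
| $(\varepsilon,T^{-\kappa})$ | $\log T/\varepsilon$ | $(1-u)\,\mathbb I_{\{u<\kappa\}}$ | $\dfrac{\kappa(2-\kappa)\log^2T}{2\varepsilon}$ |
| $\rho$-concentrated | $\sqrt{\log T/\rho}$ | $(1-u^2)_+$ | $\dfrac{2\log^{3/2}T}{3\sqrt\rho}$ |

**Proposition 1 (Lower bounds on the regret).** *Consider a consistent strategy that is private in one of these regimes, and let $\nu\in\mathcal D$ and $b\in\mathcal B$. For each $T$, take a sequence of bandits and a period $h\le H_T$ with $b^h=b$. If $m_h/\sigma_T\to u$, then*
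$$\liminf_{T\to\infty}\frac{r_h}{\log T}\ge c_b\,\varphi(u).$$
*If every bandit occurs at least $\sigma_T$ times in the first $H_T$ periods, then*
$$\liminf_{T\to\infty}\frac{R(\nu,H_T,T)}{G(T)}\ge c^\star_\nu .$$

The proof is in Appendix A.

*Remark 1.* For $\delta=0$, the proof of the first statement allows $\varepsilon$ to depend on $T$. With $\varepsilon=u\log T$ and $u<1$, a second visit still costs $(1-u-o(1))c_b\log T$. The regret $c_\nu^\star\log T$ of [22] is therefore out of reach unless $\varepsilon\ge(1-o(1))\log T$.

## 3 The `PUCB-RB` Strategy

Each period ends with a vote for a statement of the form "arm $a$ is optimal when its mean lies in $J$". Private counters turn these votes into public *credits*. A later period subtracts the relevant credit from its exploration level.

**Notations.** Assume $T\ge\max\{K,3\}$. Let $w=1/\log T$ and draw $U$ uniformly in $[0,w)$. The points $U+iw$, for integers $|i|\le\lceil\log^2T\rceil$, cut $\mathbb R$ into finitely many half-open intervals. A *cell* is a pair $z=(a,J)$ of an arm and one of these intervals, and $\mathcal Z$ is the set of cells. At the start of period $h$, cell $z$ has a credit $C_h(z)\in[0,\infty]$.

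Within a period, $N_a$ and $\widehat\mu_a$ denote the current number of pulls and the empirical mean of arm $a$, computed from this period only. Ties are broken in a fixed order. We set
$$f_h=\log(Th^2/w),\qquad \mathrm d(n,x)=\frac{\sqrt{(n+1)(2x+\log(n+1))}}{n}.$$

**Strategy.** Each cell runs an independent copy of the counter described below. After every $T$ periods, the strategy discards everything and restarts from $h=1$ with fresh randomness.

> **Algorithm 1** `PUCB-RB`, period $h$
>
> 1. Pull each arm once.
> 2. Repeat the following round, stopping as soon as $T$ pulls have been made. All quantities are evaluated at the start of the round.
>    - Let $\ell=\operatorname{argmax}_a\widehat\mu_a$ be the *leader*. Its *window* is $[\widehat\mu_\ell\pm N_\ell^{-1/4}]$.
>    - Let $x=f_h-\max\{C_h(\ell,J):J\text{ meets the window}\}$.
>    - Pull $\ell$. If $x>0$, also pull every $a\neq\ell$ such that $\widehat\mu_a+\mathrm d(N_a,x)\ge\widehat\mu_\ell$.
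> 3. Let $a$ be the most pulled arm. Vote for the cell $V_h=(a,J)$ such that $\widehat\mu_a\in J$.
> 4. Give the bit $\mathbb I_{\{V_h=z\}}$ to the counter of each cell $z$.

**The counter.** A cell without votes should reach credit $x$ with probability at most about $e^{-x}$. A cell with $m$ votes should have credit close to $\varepsilon m$, or $\rho m^2$, which is the most that group privacy then allows. The usual Laplace histogram has noise scale $2/\varepsilon$, so it gives only $\varepsilon m/2$, even when it is released once.

Our counter instead emits public *signals*, each claiming that $L$ more votes have arrived. It secretly records its *debt*, the total shortfall of these claims, and it penalizes any increase of the debt through a function $g$. Let $L=\lceil\log^{1/4}T\rceil$.

- For $(\varepsilon,\delta)$-privacy, let $\eta=\min\{\log^{-1/8}T,\ \varepsilon/6\}$ and $\varepsilon'=\varepsilon-3\eta$. Let $s_\delta=\lceil(\eta+\log(1/\delta))/\varepsilon'\rceil$, with $s_0=\infty$. Set $g(s)=\varepsilon's$ for $s\le s_\delta$, and $g(s)=\infty$ otherwise.
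- For $\rho$-concentrated privacy, let $\eta=\min\{\log^{-1/8}T,\ \rho/16\}$ and $\rho'=(\sqrt\rho-2\sqrt\eta)^2$. Set $g(s)=\rho's^2$.

In both cases, define
$$q_h=\frac{\eta}{2|\mathcal Z|h(h+1)},\qquad\lambda_h(i)=\min\{1,\ q_he^{\eta(i-L)}\},\qquad M_h=\Big\lceil\frac1\eta\log\frac1{q_h}\Big\rceil .$$

> **Algorithm 2** Counter with debt
>
> Start with $S=D=n=0$ and $C_1=0$. Draw $\xi$ with $\mathbb P(\xi=j)=(1-e^{-\eta})e^{-\eta j}$ for $j\ge0$. On receiving the bit $v_h$:
>
> 1. Set $n\leftarrow n+v_h$ and $D'=D+(L-n)_+$.
> 2. Emit a signal with probability $\lambda_h(n-\xi)\,e^{g(D)-g(D')}$.
> 3. If a signal is emitted, set $S\leftarrow S+1$, $D\leftarrow D'$, $n\leftarrow0$, and draw a fresh $\xi$.
> 4. Publish $C_{h+1}=g(LS)$.

**Theoretical guarantees.** The notation $O_\nu$ hides constants that depend only on $\nu$.

**Theorem 1 (Privacy).** *`PUCB-RB` is $(\varepsilon,\delta)$-private under the first tuning, and $\rho$-concentrated private under the second.*

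**Theorem 2 (Upper bounds).** *Let $\nu\in\mathcal D$. For all sufficiently large $T$, all sequences of bandits and all $h\le T$, `PUCB-RB` satisfies*
$$r_h\le c_{b^h}x_h+O_\nu\big(1+x_h^{2/3}\big),$$
*where*
$$x_h=\big(f_h-g(\widetilde m_h)\big)_+,\qquad\widetilde m_h=\Big(\frac{m_h}{1+2M_h/L}-L\Big)_+ .$$

**Corollary 1 (Asymptotic optimality).** *In each of the three regimes, `PUCB-RB` satisfies, uniformly over all $H\geq1$ and all sequences of bandits,*
$$R(\nu,H,T)\le(1+o(1))\,c^\star_\nu\,G(T)+O_\nu(H)\qquad(T\to\infty).$$
*In the situation of Proposition 1 with $u\ne\kappa$, it satisfies $r_h/\log T\to c_b\varphi(u)$.*

Hence the optimal regret is $(1+o(1))c^\star_\nu G(T)$ whenever every bandit occurs at least $\sigma_T$ times and $H=o(G(T))$. The term $O_\nu(H)$ cannot be removed in general, even without privacy. Indeed, if each period draws uniformly between two bandits with different optimal arms, its first pull is sub-optimal with probability at least $1/2$.

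## 4 Sketch of Proof

This section states the intermediate results, which are proved in Appendix B.

Fix an input $v\in\{0,1\}^H$ and a signal sequence $y\in\{0,1\}^H$. Together they determine the final debt $D_v(y)$. Let $P_v(y)$ be the probability that the counter outputs $y$ on input $v$. Let $Q_v(y)$ be the same probability for the *undamped* counter, which signals with probability $\lambda_h(n-\xi)$. We use the convention $e^{-\infty}=0$.

**Lemma 1 (Law of the signals).** *For all $v$ and $y$,*
$$Q_v(y)\,e^{-g(D_v(y))}\le P_v(y)\le e^{\eta/|\mathcal Z|}\,Q_v(y)\,e^{-g(D_v(y))}.\tag{1}$$
*If $v^+$ is obtained from $v$ by turning one $0$ into a $1$, then*
$$e^{-\eta}Q_v(y)\le Q_{v^+}(y)\le e^\eta Q_v(y),\qquad D_{v^+}(y)\le D_v(y)\le D_{v^+}(y)+1.\tag{2}$$

The damping factors telescope, so the entire history is penalized only once, through its final debt. This is why no privacy budget is lost to composition over time. Moreover, when a vote moves from one cell to another, only the debt of the first cell can increase. This is why the factor $2$ of the Laplace histogram disappears.

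For the regret analysis, call *counter* any randomized procedure that reads bits and outputs credits, where $C_h\in[0,\infty]$ depends on the first $h-1$ bits. A counter is *sound* if $\mathbb E[e^{C_h}]\le3$ for every $h$ when all its input bits are zero.

**Lemma 2 (Soundness and growth).** *Algorithm 2 is sound. If its first $h-1$ bits are deterministic and contain $m_h$ ones, then $C_h\ge g(\widetilde m_h)$ with probability at least $1-1/|\mathcal Z|$.*

**Proposition 2 (From credits to regret).** *Run Algorithm 1 with any sound counter. Let $C_h^\star$ be the output of this counter on the input $(\mathbb I_{\{b^k=b^h\}})_{k<h}$, and let $\overline x_h=\mathbb E[(f_h-C_h^\star)_+]$. For every $\nu\in\mathcal D$, all sufficiently large $T$, all sequences of bandits and all $h\le T$,*
$$r_h\le c_{b^h}\overline x_h+O_\nu\big(1+\overline x_h^{\,2/3}\big).$$

Separation enters in this last step. As long as all votes are correct, the cells around a sub-optimal arm receive none. Their credits may still be positive, as privacy requires. But a credit $C$ multiplies the probability of overlooking the optimal arm by $e^C$, and soundness keeps this factor bounded on average. Theorem 2 follows by combining Lemma 2 with Proposition 2.

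## 5 When the Learner Is Not Trusted

Suppose now that each period is played on the visitor's own device. The device sees its own rewards, public randomness, and the messages sent by earlier periods. It then sends one message. The strategy is *$\varepsilon$-locally private* if, given all public information, changing the device's table changes the probability of any set of messages by a factor of at most $e^\varepsilon$.

In this section, the bandits $b^h$ are drawn independently with probabilities $\beta_b>0$, and the regret is averaged over these draws.

We keep Algorithm 1 and replace the counter by a unary encoding, as in [18]. The message of period $h$ contains one independent sign $Y_h(z)\in\{-1,1\}$ for each cell. This sign has mean $\tanh(\varepsilon/2)$ if $z=V_h$, and mean $0$ otherwise. The credits are
$$C_h(z)=\bigg(\frac1{2h}\Big(\sum_{k<h}Y_k(z)\Big)^2-\frac12\log h\bigg)_+ .\tag{3}$$

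**Theorem 3 (Local privacy).** *Let $\nu\in\mathcal D$. If $H_T/\log T\to\infty$, every consistent $\varepsilon$-locally private strategy satisfies*
$$\liminf_{T\to\infty}\frac{R(\nu,H_T,T)}{\log^2T}\ge\frac1{(e^\varepsilon-1)^2}\sum_b\frac{c_b}{\beta_b}.$$
*The strategy above is $\varepsilon$-locally private and consistent. Uniformly in $H$, it satisfies*
$$R(\nu,H,T)\le(1+o(1))\,\frac{(e^\varepsilon+1)^2}{(e^\varepsilon-1)^2}\sum_b\frac{c_b}{\beta_b}\,\log^2T+O_\nu(H).$$

The proof is in Appendix C. For $\varepsilon\le1$, distrusting the learner thus multiplies the cost of profile $b$ by a factor of order $1/(\varepsilon\beta_b)$.

## 6 Conclusion

Without privacy, one visit pays for the exploration of a whole profile. With privacy, $m$ visits lower the exploration level by the group privacy bound for $m$ records, and asymptotically by no more. This determines the optimal learning curve and the leading constant of the regret under three standard notions of privacy.

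The tuning of `PUCB-RB` is asymptotic, and we make no claim about its performance at moderate horizons. The exact constant under local privacy remains open.

## A Proof of Proposition 1

We recall group privacy. Let $p$ and $q$ be the probabilities that a mechanism gives to an event, on two inputs that differ in $m$ records. Under $(\varepsilon,\delta)$-privacy, iterating the definition gives
$$p\le e^{\varepsilon m}(q+m\delta).\tag{4}$$
Under $\rho$-concentrated privacy, the divergence of order $\alpha$ between the two output laws is at most $\alpha\rho m^2$ [5]. Hölder's inequality then gives
$$p\le\big(e^{\alpha\rho m^2}q\big)^{(\alpha-1)/\alpha}.\tag{5}$$

Fix $a\ne a_b^\star$ and $\zeta>0$. Let $b'$ agree with $b$, except that $\mu_{a,b'}=\mu_b^\star+\zeta$. Let $\nu'$ be $\nu$ with $b$ *replaced* by $b'$. Since $b$ is removed, $\nu'\in\mathcal D$ for all but finitely many $\zeta$, and we take such a $\zeta$. Put $I=(\Delta_{a,b}+\zeta)^2/2$.

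We may assume $\varphi(u)>0$, so that $u<\kappa$. Take $0<x<x'<\varphi(u)$. Let $\Lambda_n$ be the log-likelihood ratio of $X^h_{a,1},\dots,X^h_{a,n}$, for $b$ against $b'$. With $N=N_a^h(T)$, define
$$E=\{N\le x\log T/I,\ \ \Lambda_N\le x'\log T\}.$$
We compare three laws of the tables:

- $\mathbb P$ is the given law.
- $\mathbb P'$ replaces every occurrence of $b$ by $b'$.
- $\mathbb Q$ agrees with $\mathbb P'$, except that table $h$ is drawn from $b$.

The law $\mathbb Q$ need not satisfy Assumption 1, and we do not apply consistency to it.

*Consistency.* Under $\mathbb P'$, on the event $E$, period $h$ makes $T-O(\log T)$ pulls of arms with gap at least $\zeta$. Hence $\mathbb P'(E)\le T^{-1+o(1)}$.

*Changing the present.* The likelihood ratio of $\mathbb Q$ to $\mathbb P'$, on the history up to the end of period $h$, is $e^{\Lambda_N}$. Hence $\mathbb Q(E)\le T^{x'-1+o(1)}$.

*Changing the past.* Couple the first $h$ tables under $\mathbb P$ and $\mathbb Q$ so that they differ only in the $m_h$ earlier visits of $b$. For fixed $X^h$, the event $E$ depends only on the actions of period $h$. By Definition 1, these actions form a private mechanism of the earlier tables. So (4) or (5) holds conditionally on the coupled tables. Both right-hand sides are concave in $q$, so the same inequality holds for $p=\mathbb P(E)$ and $q=\mathbb Q(E)$.

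In case (4), we obtain $\mathbb P(E)\le T^{u+o(1)}(T^{x'-1}+\delta)$. This tends to zero because $u+x'<1$ and $u<\kappa$. In case (5), choose $\alpha>1$ with $\alpha u^2+x'<1$. Then again $\mathbb P(E)\to0$.

Under $\mathbb P$, we have $\Lambda_n/n\to I$ almost surely, so $\mathbb P(\max_{n\le x\log T/I}\Lambda_n>x'\log T)\to0$. Therefore $\mathbb P(N\le x\log T/I)\to0$. Letting $x\uparrow\varphi(u)$ and $\zeta\downarrow0$ gives
$$\liminf_{T\to\infty}\frac{\mathbb E[N]}{\log T}\ge\frac{2\varphi(u)}{\Delta_{a,b}^2}.$$
Multiplying by $\Delta_{a,b}$ and summing over $a$ proves the first statement.

For the second, let $r(b,m)$ be the regret of the $(m+1)$-th visit of $b$. Then
$$R(\nu,H_T,T)\ge\sum_b\sigma_T\int_0^1r(b,\lfloor u\sigma_T\rfloor)\,du,$$
and Fatou's lemma concludes. ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Lemma 1

Condition on the successive values of $\xi$. Along the sequence $y$, the probabilities for the two counters are products with one factor per step.

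At the steps with a signal, the damping factors telescope to $e^{-g(D_v(y))}$. If $g(D_v(y))=\infty$, one of these factors vanishes and (1) is trivial.

At a step without a signal, the two counters have the same factor if $n\ge L$. If $n<L$, then $\lambda_h(n-\xi)\le q_h\le1/2$. The ratio of the damped factor to the undamped one then lies between $1$ and $(1-q_h)^{-1}\le e^{2q_h}$. Since $\sum_h2q_h\le\eta/|\mathcal Z|$, averaging over the values of $\xi$ gives (1).

The signals of $y$ cut time into blocks, each ending with a signal, except possibly the last. Each block has its own $\xi$, so $Q_v(y)$ is a product over blocks. Only the block containing the modified time $k$ is affected by the change from $v$ to $v^+$. Its contribution to the debt decreases by $0$ or $1$, which proves the second part of (2).

Let $n_h$ be the running number of votes of $v$ in this block. For $v^+$, this number is $n_h+\mathbb I_{\{h\ge k\}}$. Given $\xi=j$, the block contributes
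$$F_v(j)=\lambda_t(n_t-j)\prod_{h\text{ in the block},\ y_h=0}\big(1-\lambda_h(n_h-j)\big),$$
where $t$ is the time of its signal. The first factor is omitted if there is no signal.

Each $\lambda_h$ is non-decreasing and satisfies $\lambda_h(i+1)\le e^\eta\lambda_h(i)$. Since $t\ge k$, it follows that
$$F_{v^+}(j)\le e^\eta F_v(j)\qquad\text{and}\qquad F_v(j)\le F_{v^+}(j+1).$$
We average over $j$, using $\mathbb P(\xi=j)=e^\eta\,\mathbb P(\xi=j+1)$ for the second inequality. This gives the first part of (2). ∎

### B.2 Proof of Theorem 1

A table has no influence beyond the next restart, so we may assume $H\le T$. Condition on $U$, and let $y=(y(z))_{z\in\mathcal Z}$ collect all signals. The actions of a period $h\ne k$ are a function of $y$ and $X^h$. It therefore suffices to show that the law of $y$ is private.

Given the tables $X$, a transcript $y$ determines all votes, hence the input $v(z)$ of each counter. By induction on the periods, $y$ occurs exactly when every counter $z$, fed with the fixed input $v(z)$, outputs $y(z)$. The probability of $y$ is thus
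$$P_X(y)=\prod_zP_{v(z)}(y(z)).$$
Likewise, $Q_X(y)=\prod_zQ_{v(z)}(y(z))$ is a probability distribution. It is the law of the transcript when signals are undamped, while credits and votes are computed from them as before.

Let $\Gamma_X(y)=\sum_zg(D_{v(z)}(y(z)))$. By (1),
$$Q_Xe^{-\Gamma_X}\le P_X\le e^\eta Q_Xe^{-\Gamma_X}.\tag{6}$$
Let $D$ be the final debt of the cell $V_k$, computed under $X$. Since $g(D)\le\Gamma_X$, inequality (6) yields
$$\mathbb E_{P_X}\big[e^{g(D)}\big]\le e^\eta.\tag{7}$$

Now let $X'$ differ from $X$ only in table $k$, and fix $y$ with $P_X(y)>0$. For this same $y$, all votes other than $V_k$ coincide under $X$ and $X'$. If the vote of period $k$ changes, the cell $V_k$ loses one vote and another cell gains one.

By (2), we have $Q_X(y)\le e^{2\eta}Q_{X'}(y)$. Also by (2), the debt of the first cell increases by at most one, and no other debt increases. Whenever $g(D+1)<\infty$, inequality (6) therefore gives
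$$\log\frac{P_X(y)}{P_{X'}(y)}\le3\eta+g(D+1)-g(D).\tag{8}$$

*First tuning.* If $D<s_\delta$, the right-hand side of (8) equals $\varepsilon$. This settles the case $\delta=0$. For $\delta>0$, inequality (7) gives $P_X(D\ge s_\delta)\le e^{\eta-\varepsilon's_\delta}\le\delta$, which proves $(\varepsilon,\delta)$-privacy.

*Second tuning.* The right-hand side of (8) equals $3\eta+\rho'(2D+1)$. Let $s=\alpha-1$ and $t=s+\sqrt{\eta/\rho'}$. We have $2D\le t+D^2/t$. Since $s/t\le1$, Jensen's inequality and (7) give $\mathbb E_{P_X}[e^{s\rho'D^2/t}]\le e^{s\eta/t}$. Hence
$$\begin{aligned}\mathrm{Div}_\alpha(P_X\|P_{X'})&=\frac1s\log\mathbb E_{P_X}\big[(P_X/P_{X'})^s\big]\le3\eta+\rho'+\rho't+\frac\eta t\\&\le\alpha\rho'+2\sqrt{\eta\rho'}+3\eta\le\alpha\big(\sqrt{\rho'}+2\sqrt\eta\big)^2=\alpha\rho .\qquad∎\end{aligned}$$

### B.3 Proof of Lemma 2

On the zero input, $D=LS$ at all times, so the credit equals $g(D)$. Summing (1) over $y$ gives $\mathbb E[e^{C_h}]\le e^{\eta/|\mathcal Z|}\le3$.

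At most $h$ values of $\xi$ are drawn before period $h$. The first $h$ values are all at most $M_h$, except with probability at most $he^{-\eta M_h}\le hq_h\le1/|\mathcal Z|$. Suppose that they are.

If $n$ reaches $L+2M_h$ at a step $k<h$, then $\lambda_k(n-\xi)=1$ and $D'=D$, so a signal is certain. Each of the $S+1$ blocks thus contains at most $L+2M_h$ votes. Hence $m_h\le(S+1)(L+2M_h)$, which implies $LS\ge\widetilde m_h$. ∎

### B.4 Proof of Proposition 2

Let
$$\zeta_0=\tfrac18\min\Big\{\gamma_\nu,\ \min_b\min_{a\ne a^\star_b}\Delta_{a,b}\Big\},\qquad\omega=(2/T)^{1/4}.$$
Take $T$ so large that $w+\omega\le\gamma_\nu/4$, and that every interval of the partition within distance $1$ of a mean has length $w$. Note that $f_h\le4\log T$ for $h\le T$.

Call the vote $V_k=(a,J)$ *correct* if $a=a^\star_{b^k}$ and $J$ meets $[\mu^\star_{b^k}\pm\omega]$. Let $\mathcal G_h$ be the event that all votes before period $h$ are correct.

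Fix $h$, write $b=b^h$, and drop the index $b$ from means and gaps. Let $z_b=(a^\star,J)$ be the cell with $\mu^\star\in J$. Let $\widehat\mu_{a,n}$ be the mean of the first $n$ entries of row $a$ of $X^h$.

Let $\tau$ be the smallest integer at least $\zeta_0^{-4}$ such that $|\widehat\mu_{a,n}-\mu_a|\le n^{-1/4}$ for all arms $a$ and all $\tau<n\le T$. For integers $s\ge\zeta_0^{-4}$,
$$\mathbb P(\tau>s)\le2K\sum_{n>s}e^{-\sqrt n/2}=O_\nu(e^{-\sqrt s/4}).\tag{9}$$
In particular, $\mathbb E[\tau]=O_\nu(1)$.

**Step 1: unearned credit.** Call $(a,J)$ a *decoy* if $a\ne a^\star$ and $J$ meets $[\mu_a\pm2\zeta_0]$. There are at most $K(4\zeta_0/w+2)\le K/w$ decoys.

A correct vote never goes to a decoy. Otherwise, it would come from a bandit $b'\ne b$ with $|\mu_{a,b'}-\mu_{a,b}|\le2\zeta_0+w+\omega<\gamma_\nu$.

Let $C_h^\circ(z)$ be the credit that the counter of $z$ would output on the zero input, with the same internal randomness. On $\mathcal G_h$, we have $C_h(z)=C_h^\circ(z)$ for every decoy. Define
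$$x^\circ=f_h-\max_{z\text{ decoy}}C^\circ_h(z).$$
This variable is independent of $X^h$. Let $\mathcal E_h$ be the event that $x^\circ>0$ and $\widehat\mu_{a^\star,n}+\mathrm d(n,x^\circ)\ge\mu^\star$ for all $n\le T$.

For a standard Gaussian random walk $(W_n)$, the process $(n+1)^{-1/2}\exp(W_n^2/(2n+2))$ is a martingale of mean one. This is the method of mixtures, see [1]. Ville's inequality gives $\mathbb P(\mathcal E_h^c\mid x^\circ)\le e^{-x^\circ}$, a bound that is trivial when $x^\circ\le0$. By soundness,
$$\mathbb P(\mathcal E_h^c)\le e^{-f_h}\,\frac{3K}{w}=\frac{3K}{Th^2}.\tag{10}$$

**Step 2: rounds with a sub-optimal leader.** Work on $\mathcal G_h\cap\mathcal E_h$. The leader is always pulled, so each $a\ne a^\star$ leads at most $\tau$ rounds with $N_a\le\tau$.

Consider a round led by $a\ne a^\star$ with $N_a>\tau$. Its window lies in $[\mu_a\pm2\zeta_0]$. Only decoys are consulted, so $x\ge x^\circ>0$. Since $\widehat\mu_a<\mu^\star$, the event $\mathcal E_h$ ensures that $a^\star$ is selected in this round. Moreover,
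$$\widehat\mu_{a^\star}\le\widehat\mu_a\le\mu_a+\zeta_0<\mu^\star-\zeta_0,$$
which forces $N_{a^\star}\le\tau$. Such rounds start with distinct values of $N_{a^\star}$, so there are at most $\tau$ of them.

In total, at most $K\tau$ rounds have a sub-optimal leader.

**Step 3: rounds with the optimal leader.** Let $\chi=(f_h-C_h(z_b))_+$ and $0<\zeta\le\zeta_0$. At most $\tau$ rounds led by $a^\star$ have $N_{a^\star}\le\tau$. In the others, the window contains $\mu^\star$, so $x\le\chi$.

If $a\ne a^\star$ is pulled in such a round, there are two possibilities. Either one of $\widehat\mu_a$ and $\widehat\mu_{a^\star}$ is more than $\zeta$ away from its mean, or $\mathrm d(N_a,\chi)\ge\Delta_a-2\zeta$. These rounds start with distinct values of $N_a$, and with distinct values of $N_{a^\star}$. Hence, on $\mathcal G_h\cap\mathcal E_h$,
$$N_a^h(T)\le1+(K+1)\tau+B(\zeta)+n_a(\zeta),\tag{11}$$
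where
$$B(\zeta)=\#\{(a',n):|\widehat\mu_{a',n}-\mu_{a'}|>\zeta\},\qquad n_a(\zeta)=\#\{n\geq1:\mathrm d(n,\chi)\ge\Delta_a-2\zeta\}.$$

Gaussian tail bounds give $\mathbb E[B(\zeta)]\le4K/\zeta^2$. Any $n$ counted in $n_a(\zeta)$ satisfies
$$(n-1)(\Delta_a-2\zeta)^2\le2\chi+\log(n+1)\le2\chi+\sqrt n .$$
It follows that
$$n_a(\zeta)\le\frac{2\chi}{\Delta_a^2}+O_\nu\big(\zeta\chi+\sqrt{1+\chi}\big).\tag{12}$$

**Step 4: votes are correct.** Take $\zeta=\zeta_0$, so that $B(\zeta_0)\le K\tau$. On $\mathcal G_h\cap\mathcal E_h\cap\{\tau\le\sqrt T\}$, inequalities (11) and (12) show that sub-optimal arms are pulled $O_\nu(\sqrt T)$ times. For large $T$, the arm $a^\star$ is then pulled more than $T/2>\tau$ times, so $V_h$ is correct.

We sum (9) and (10) over the possible periods of the first incorrect vote. This gives
$$\mathbb P(\mathcal G_h^c)=O_\nu(1/T)\qquad\text{for all }h\le T.\tag{13}$$

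**Step 5: conclusion.** By (10) and (13), the complement of $\mathcal G_h\cap\mathcal E_h$ contributes $O_\nu(1)$ to $r_h$. Since $\chi$ is independent of $X^h$, we may condition on it and take $\zeta=\zeta_0(1+\chi)^{-1/3}$ in (11) and (12). With Jensen's inequality, this gives
$$r_h\le c_b\,\mathbb E[\chi]+O_\nu\big(1+\mathbb E[\chi]^{2/3}\big).$$

Except with probability at most $2|\mathcal B|\omega/w$, no cut point falls in any of the intervals $[\mu^\star_{b'}\pm\omega]$, $b'\in\mathcal B$. If this holds together with $\mathcal G_h$, then $V_k=z_{b^k}$ for all $k<h$. By separation, distinct bandits have distinct cells. The counter of $z_b$ has then received exactly the input $(\mathbb I_{\{b^k=b\}})_{k<h}$. Therefore
$$\mathbb E[\chi]\le\overline x_h+4\log T\cdot O_\nu(\omega/w+1/T)\le\overline x_h+O_\nu(1).\qquad∎$$

### B.5 Proofs of Theorem 2 and Corollary 1

By Lemma 2, $\overline x_h\le x_h+f_h/|\mathcal Z|\le x_h+1$. Proposition 2 then gives Theorem 2.

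For the corollary, note that $M_h=O(\log^{1/8}T\,(\log h+\log\log T))$. When $h\le(\log T)^{O(1)}$, we therefore have
$$M_h/L\to0,\qquad L/\sigma_T\to0,\qquad f_h/\log T\to1 .$$
In addition, $\varepsilon'\to\varepsilon$ and $\rho'\to\rho$, and $s_\delta/\sigma_T\to\kappa$ when $\delta=T^{-\kappa}$. Consequently, for such $h$,
$$m_h/\sigma_T\to u\ne\kappa\quad\Longrightarrow\quad x_h/\log T\to\varphi(u).\tag{14}$$

*Case $H\le\log^4T$.* Let $x(m)$ be the expression defining $x_h$, evaluated at $h=\lfloor\log^4T\rfloor$ and $m_h=m$. By monotonicity, $x_h\le x(m_h)$ for all $h\le H$. For large $T$, the function $x(m)$ is at most $4\log T$ and vanishes for $m\ge2\sigma_T$. By (14) and dominated convergence,
$$\sum_mx(m)=(1+o(1))G(T),\qquad\sum_mx(m)^{2/3}=o(G(T)).$$
Summing Theorem 2 over the visits of each bandit gives the claimed bound.

*Case $H>\log^4T$.* For $h\le T$, we have $M_h/L=O(\log^{7/8}T)$. For large $T$, we also have $x_h=0$ as soon as $\widetilde m_h\ge5\sigma_T$. Between two restarts, only $O(\log^{15/8}T)$ periods thus have $x_h>0$. Together they cost at most $\log^3T$ for large $T$. Hence
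$$R(\nu,H,T)\le\lceil H/T\rceil\log^3T+O_\nu(H)=O_\nu(H).$$

In particular, `PUCB-RB` is consistent. The limit of $r_h/\log T$ follows from (14), Theorem 2 and Proposition 1. ∎

## C Proof of Theorem 3

**Lower bound.** Take $a$, $b'$, $\nu'$ and $I$ as in Appendix A, and give $b'$ the probability $\beta_b$. We first bound the information carried by one message, following the idea of [8].

Condition on the public information. The densities of the next message under the bandits of $\mathcal B\cup\{b'\}$ are within a factor $e^\varepsilon$ of each other. Let $p_0$ be their pointwise minimum. The densities $p$ and $p'$ of the message under $\nu$ and $\nu'$ are both at least $p_0$, and $|p-p'|\le\beta_b(e^\varepsilon-1)p_0$. By Taylor's formula,
$$\mathrm{KL}(p\|p')\le\int\frac{(p-p')^2}{2\min(p,p')}\le\iota_b:=\frac{\beta_b^2(e^\varepsilon-1)^2}2 .$$

Let $\mathbb P$ and $\mathbb P'$ be the laws under $\nu$ and $\nu'$, conditioned on $b^h=b$ and $b^h=b'$ respectively. This conditioning does not affect the earlier messages. Consider the public information before period $h$ together with the history of period $h$. By the chain rule, the divergence between its two laws is at most $h\iota_b+I\,\mathbb E[N_a^h(T)]$. The Bretagnolle–Huber inequality [17, Theorem 14.2] gives
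$$\mathbb P(N_a^h(T)>T/2)+\mathbb P'(N_a^h(T)\le T/2)\ge\tfrac12\exp\big(-h\iota_b-I\,\mathbb E[N_a^h(T)]\big).$$

By consistency, the left-hand side is at most $T^{-1+o(1)}$, uniformly in $h\le H_T$. Hence
$$I\,\mathbb E[N_a^h(T)]\ge\big((1-o(1))\log T-h\iota_b\big)_+ .$$
The sum of the right-hand sides over $h\le H_T$ is $(1-o(1))\log^2T/(2\iota_b)$. Multiply by $\beta_b\Delta_{a,b}/I$, sum over $a$ and $b$, and let $\zeta\downarrow0$. This gives the lower bound.

**Upper bound.** Changing the vote from $z$ to $z'$ multiplies the probability of a message $Y$ by
$$\frac{1+Y(z')\tanh(\varepsilon/2)}{1+Y(z)\tanh(\varepsilon/2)}\le e^\varepsilon .$$
The strategy is thus $\varepsilon$-locally private.

On the zero input, the sum $\Sigma$ of the $h-1$ signs of a cell satisfies $\mathbb E[e^{t\Sigma-(h-1)t^2/2}]\le1$ for all $t$. Integrating over a standard Gaussian $t$ gives $\mathbb E[h^{-1/2}e^{\Sigma^2/(2h)}]\le1$. The counter (3) is therefore sound, and Proposition 2 applies to every sequence of bandits. In particular $r_h=O_\nu(\log T)$, which proves consistency.

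We now average Proposition 2 over the sequence of bandits, using Jensen's inequality. For $h\le T$, this gives
$$r_h\le\sum_b\beta_b\Big(c_bx_{h,b}+O_\nu\big(1+x_{h,b}^{2/3}\big)\Big),\qquad x_{h,b}=\mathbb E[(f_h-C_{h,b})_+].$$
Here $C_{h,b}$ is given by (3), for independent signs of mean $\theta_b=\beta_b\tanh(\varepsilon/2)$.

Let $h_b=2\log T/\theta_b^2$. If $h/h_b\to u>0$, the law of large numbers gives $x_{h,b}/\log T\to(1-u)_+$.

If $20h_b\le h\le T$, Hoeffding's inequality shows that the signs sum to at least $h\theta_b/2$, except with probability at most $e^{-h\theta_b^2/32}\le1/T$. When they do, $C_{h,b}\ge h\theta_b^2/8-\frac12\log T\ge f_h$. Thus $x_{h,b}\le1$ in this range, for large $T$.

By dominated convergence over $h\le20h_b$, the first $\min\{H,T\}$ periods cost at most
$$(1+o(1))\sum_b\beta_bc_b\,\frac{h_b\log T}2+O_\nu(\min\{H,T\})=(1+o(1))\sum_b\frac{c_b\log^2T}{\beta_b\tanh^2(\varepsilon/2)}+O_\nu(\min\{H,T\}).$$
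There are at most $H/T$ restarts. Each adds $O(\log^2T)$ beyond the bounded cost per period, so together they are absorbed in $O_\nu(H)$. The claim follows from $\tanh(\varepsilon/2)=(e^\varepsilon-1)/(e^\varepsilon+1)$. ∎
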